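# Compressed Sensing with Basis Mismatch: The Exact Cost of Resending the Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the receiver of a Compressed Sensing (CS) system holds a corrupted copy of the $N\times K$ dictionary, its Bayesian Mean Square Error (BMSE) saturates as the noise vanishes. The obvious remedy is to resend the dictionary. We ask how many bits this takes when the message is sent before the $L$-sparse signal is drawn. We determine the exact trade-off between rate and BMSE, over all codes and estimators, in the following regime. The dictionary is Gaussian, the Basis Mismatch (BM) is small, unstructured and Gaussian, and the noise-to-mismatch ratio is fixed and positive. The amplitudes are i.i.d. and centered, with a bounded density and a finite fourth moment. The dimensions grow with $L/N\to\beta\in(0,1)$ and $K/N\to\infty$. The support is known to the receiver, an assumption that can be dropped when the BM is below a suitable negative power of $K$. In the first part, we derive a lower bound by showing that the mismatch left by any code acts as a Gaussian noise. In the second part, we attain the bound by refining a fixed set of rows and applying an oblique projection. In the subsequent low-noise limit, reaching a statistical efficiency $\eta$ costs, to leading order, exactly as much as resending $L+\eta(N-L)$ rows.

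## I. INTRODUCTION

Bernhardt, Boyer, Marcos and Larzabal [1] studied CS when the receiver (Rx) knows the dictionary of the transmitter (Tx) only up to an error. For an unstructured Gaussian error of variance $\sigma_e^2$ and a signal of energy $\sigma_\theta^2$, their Bayesian Cramér-Rao Bound (BCRB) saturates near
$$\sigma_\theta^2\sigma_e^2\,\frac{NL}{N-L}. \tag{1}$$
They mention that the Tx could send the dictionary as side information, but set this option aside because of its cost. They develop instead an oblique projection, the Bias-Correction Estimator (BiCE), for structured errors. Against an unstructured error there is no subspace to cancel, so the cost of side information matters. *How many bits about the dictionary are needed to lower (1) by a prescribed amount?*

To our knowledge, this question has not been studied. Estimation with a given Gaussian matrix uncertainty is treated in [1]–[3]. Rate-distortion studies of CS such as [4] compress the measurements, and [5] analyzes regression under a particular quantizer. The closest work is that of Ordentlich and Polyanskiy [6], who found the rate-distortion function of a product of two Gaussian matrices. They also found that, at low rates, only a fraction of the rows should be described.

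In [6], the best decoder multiplies two conditional means. Here the Rx solves an inverse problem, and its measurements carry information about the very error that the code has left. A code might exploit this. It could impose parity checks on the error, so that the $N-L$ redundant measurements reveal the error in the $L$ useful directions. Codes whose structure survives linear combinations do outperform unstructured ones in related problems [7], [8].

We prove that, in the regime stated in the abstract, no such gain exists, and we obtain the rate in closed form. The proof compares the residual error with a Gaussian noise. It builds on the projection method of Johnson and Barron [9] and on conditioning arguments from [10]–[12]. Related conditional limit theorems for Gaussian projections appear in [13]. The recent high-dimensional entropic limit theorems [14], [15] assume independent terms and a Poincaré inequality. Neither is available after conditioning on an arbitrary message.

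Section II presents the model and the rate function. Section III derives the lower bound, and Section IV gives a scheme that attains it. Section V applies the results to the saturation effect, and Section VI concludes.

The notation is as follows. The matrix $\mathbf A_{\mathcal S}$ consists of the columns of $\mathbf A$ indexed by $\mathcal S$, and $\langle\mathbf A\rangle$ is the column space. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Differential entropy, mutual information and relative entropy are written $h$, $I$ and $D$, and are measured in nats. The symbol $o_P(1)$ denotes convergence to zero in probability.

## II. CS WITH BM AND SIDE INFORMATION

### A. The model

The Rx knows $\tilde{\mathbf H}$ and observes
$$\mathbf y=\mathbf H\boldsymbol\theta+\mathbf n,\qquad \mathbf H=\tilde{\mathbf H}-\mathbf E,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N). \tag{2}$$
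We make three assumptions.

$\mathcal A_1$. The entries of $\tilde{\mathbf H}$ are i.i.d. $\mathcal N(0,1/N)$ and those of $\mathbf E$ are i.i.d. $\mathcal N(0,\sigma_e^2)$. The variables $\tilde{\mathbf H},\mathbf E,\boldsymbol\theta,\mathbf n$ are independent. This gives the conditional law of $\mathbf y$ used in [1, eq. (10)].

$\mathcal A_2$. The support $\mathcal S$ of $\boldsymbol\theta$ is uniform among the sets of size $L$. On $\mathcal S$, $\theta_k=\sigma_\theta a_k/\sqrt L$. The $a_k$ are i.i.d. with a fixed law having zero mean, unit variance, a finite fourth moment and a bounded density.

$\mathcal A_3$. As $N\to\infty$, we have $L/N\to\beta\in(0,1)$, $K/N\to\infty$ and $L\sigma_e^2\to0$. The ratio $s=\sigma^2/(\sigma_\theta^2\sigma_e^2)$ is a positive constant.

The condition $L\sigma_e^2\to0$ is the one under which (1) is derived in [1].

A code of rate $r>0$ maps $(\mathbf H,\tilde{\mathbf H})$ to a message $m$ taking at most $e^{rNK}$ values. The message cannot depend on $\mathcal S$ or $\boldsymbol\theta$. We define
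$$\mathrm{BMSE}(r)=\inf\ \mathbb E\|\boldsymbol\theta-\hat{\boldsymbol\theta}(\mathbf y,\tilde{\mathbf H},m,\mathcal S)\|^2,$$
where the infimum is over all codes and estimators. By scaling, we take $\sigma_\theta=1$ in all proofs.

### B. The rate function

For $u>0$, let
$$\varphi(u,r)=\max_{0<\alpha\le1}\left[\frac{\alpha}{e^{-2r/\alpha}+u}+\frac{1-\alpha}{1+u}\right]. \tag{3}$$
The parameter $\alpha$ will be the fraction of rows that are refined.

*Lemma 2.1:* (i) If $\ell_1,\dots,\ell_N\ge0$ have mean at most $2r$, then $N^{-1}\sum_i(e^{-\ell_i}+u)^{-1}\le\varphi(u,r)$. Moreover, $\varphi$ is Lipschitz on $\{u\ge s\}$.

(ii) The equation $d\,\varphi(s+\beta d,r)=1$ has a unique positive root $d(r)$. This root decreases continuously from $\frac{1+s}{1-\beta}$ to $\frac{s}{1-\beta}$, and its inverse is
$$\boxed{\,r(d)=\frac{1+u-d}{2d}\ \min_{0<\lambda\le d-u}\frac{(\lambda+u)\log(1/\lambda)}{1-\lambda},\qquad u=s+\beta d.\,} \tag{4}$$

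**Proof** On $[0,\infty)$, the function $\ell\mapsto(e^{-\ell}+u)^{-1}$ is increasing and bounded. It is convex for $\ell<\log(1/u)$ and concave afterwards. Its least concave majorant therefore follows a chord from $0$ to some $\ell^*\ge0$, and then follows the function. The value of this majorant at $2r$ is (3), so Jensen's inequality gives the bound in (i). The Lipschitz property holds because the derivatives in $\ell$ and $u$ are bounded for $u\ge s$.

Each map $d\mapsto d/(\lambda+s+\beta d)$ increases strictly from $0$ to $1/\beta$. So does $d\,\varphi(s+\beta d,r)$, which gives the unique root. As $r$ grows, $\varphi(u,r)$ increases strictly from $1/(1+u)$ to $1/u$, which gives the range. Finally, with $\lambda=e^{-2r/\alpha}$, the bracket in (3) equals $1/d$ exactly when
$$\alpha=\frac{(1+u-d)(\lambda+u)}{d(1-\lambda)}. \tag{5}$$
Here $\alpha\le1$ means $\lambda\le d-u$. Minimizing $r=\frac\alpha2\log\frac1\lambda$ yields (4). $\square$

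### C. Two facts on random matrices

Let $\mathbf A$ be $N\times L$ with i.i.d. $\mathcal N(0,1/N)$ entries. Let $\mathbf P$ be deterministic and symmetric, with eigenvalues $p_i\in[0,1/s]$. By [16], the spectral distribution of $\mathbf A^T\mathbf P\mathbf A$ converges whenever that of $\mathbf P$ does. Moreover, for $\gamma>0$,
$$\frac1L\mathbb E\,\mathrm{Tr}(\gamma\mathbf I+\mathbf A^T\mathbf P\mathbf A)^{-1}=\tau+o(1),\qquad \frac1\tau=\gamma+\frac1N\sum_i\frac{p_i}{1+\beta p_i\tau}, \tag{6}$$
where $\tau$ is the positive root. Passing to subsequences shows that (6) is uniform in $\mathbf P$.

By [17, Prop. A.3], the least singular value satisfies
$$\Pr\{\sigma_{\min}(\mathbf A)\le\zeta\}\le(C_\beta\zeta)^{N-L+1}. \tag{7}$$
Every fixed moment of $1/\sigma_{\min}(\mathbf A)$ is thus bounded for large $N$. Hence (6) extends to $\gamma=0$ when the $p_i$ are bounded away from zero.

## III. A LOWER BOUND FOR ARBITRARY CODES

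### A. A reverse Cramér-Rao inequality

The inverse Fisher information matrix of a random vector is at most its covariance. For a smoothed sum, the next lemma gives a bound in the other direction, with a constant that does not depend on the dimension.

*Lemma 3.1:* Let $\mathbf x_1,\dots,\mathbf x_q$ be independent square-integrable vectors in $\mathbb R^N$, and let $\mathbf g$ be an independent standard Gaussian vector. Put
$$\mathbf w=\sum_i\mathbf x_i+\sqrt s\,\mathbf g,\qquad \kappa=q^{-3/4},\qquad \mathbf C_i=\mathbb E\,\mathrm{Cov}(\mathbf x_i\mid\mathbf x_i+\sqrt{\kappa s}\,\mathbf g).$$
The Fisher information matrix $\mathbf J$ of $\mathbf w$ satisfies
$$\mathbf J^{-1}\succeq(1+q^{-1/4})^{-2}\Big(s\mathbf I+\sum_i\mathbf C_i\Big). \tag{8}$$
Consequently,
$$h(\mathbf w)\ge\tfrac12\log\det\Big[2\pi e\Big(s\mathbf I+\sum_i\mathbf C_i\Big)\Big]-Nq^{-1/4}. \tag{9}$$

**Proof** The score of $\mathbf w$ is $\boldsymbol\rho=-\mathbb E[\mathbf g\mid\mathbf w]/\sqrt s$. Fix $\mathbf z\in\mathbb R^N$, and put $f=\mathbf z^T\boldsymbol\rho$ and $\mathbf c=\mathbf J\mathbf z$. Then $\mathbb Ef=0$, $\|f\|_2^2=\mathbf z^T\mathbf J\mathbf z$ and $\mathbb E[f\mathbf g]=-\sqrt s\,\mathbf c$. Hence
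$$\mathbb E[f\mid\mathbf g]=-\sqrt s\,\mathbf c^T\mathbf g+f_0,$$
where $f_0$ has only Hermite components of degree at least two. Define
$$f_i=\mathbb E[f\mid\mathbf x_i],\qquad f_{i0}=\mathbb E[f\mid\mathbf x_i,\mathbf g]-f_i-\mathbb E[f\mid\mathbf g].$$
These are mutually orthogonal projections of $f$, so
$$s\|\mathbf c\|^2+\|f_0\|_2^2+\sum_i\|f_i\|_2^2+\sum_i\|f_{i0}\|_2^2\le\|f\|_2^2. \tag{10}$$

Write $\mathbf g=\sqrt\kappa\,\mathbf g'+\sqrt{1-\kappa}\,\mathbf g''$ with independent standard Gaussian vectors. Then
$$\mathbb E[f\mid\mathbf x_i,\mathbf g']=f_i-\sqrt{\kappa s}\,\mathbf c^T\mathbf g'+\epsilon_i,\qquad \epsilon_i=\mathbb E[f_0+f_{i0}\mid\mathbf x_i,\mathbf g']. \tag{11}$$
Conditioning on $\mathbf g'$ multiplies the squared norm of a Hermite component of degree $k$ by $\kappa^k$. The function $f_{i0}$ is centered in each of its two arguments. Therefore
$$\|\epsilon_i\|_2^2\le\kappa^2\|f_0\|_2^2+\kappa\|f_{i0}\|_2^2,$$
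and (10) gives $\sum_i\|\epsilon_i\|_2^2\le q^{-1/2}\|f\|_2^2$.

The left side of (11) depends only on $\mathbf x_i+\sqrt{\kappa s}\,\mathbf g'$. So $\mathbf c^T\mathbf x_i+f_i+\epsilon_i$ is also a function of this vector. Viewing it as an estimator of $\mathbf c^T\mathbf x_i$ gives $\mathbf c^T\mathbf C_i\mathbf c\le\|f_i+\epsilon_i\|_2^2$. By Minkowski's inequality and (10),
$$\Big(s\|\mathbf c\|^2+\sum_i\mathbf c^T\mathbf C_i\mathbf c\Big)^{1/2}\le(1+q^{-1/4})\|f\|_2.$$
Since $\mathbf J$ is invertible and $\|f\|_2^2=\mathbf c^T\mathbf J^{-1}\mathbf c$, this is (8). Stam's isoperimetric inequality [18], applied to $\mathbf J^{1/2}\mathbf w$, states that $h(\mathbf w)\ge\frac12\log\det(2\pi e\mathbf J^{-1})$. This gives (9). $\square$

### B. The residual mismatch acts as a Gaussian noise

Write $\mathbf E=\sigma_e\mathbf X$ and $\mathbf n=-\sigma_e\sqrt s\,\mathbf g$. For a collection $\mathcal G$ of observations, set
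$$\mathbf M=\mathbb E[\mathbf X\mid\mathcal G],\qquad \boldsymbol\Sigma=\tfrac1K\,\mathbb E[(\mathbf X-\mathbf M)(\mathbf X-\mathbf M)^T\mid\mathcal G].$$
Given the message, the columns of $\mathbf X$ may be strongly dependent and far from Gaussian. After a negligible amount of extra information is revealed, this no longer shows in the measurements.

*Lemma 3.2:* Under $\mathcal A_1$–$\mathcal A_3$, for any sequence of codes, $(\tilde{\mathbf H},m)$ can be enlarged to a collection $\mathcal G$ such that $(\mathbf X,\mathcal G)$ is independent of $(\boldsymbol\theta,\mathbf g)$,
$$I(\mathbf X;\mathcal G\mid\tilde{\mathbf H},m)=o(NK), \tag{12}$$
and
$$\Delta:=\mathbb E\,D\big(P_{\mathbf X\boldsymbol\theta+\sqrt s\mathbf g\mid\mathcal G,\boldsymbol\theta}\,\big\|\,\mathcal N(\mathbf M\boldsymbol\theta,s\mathbf I+\boldsymbol\Sigma)\big)=o(N). \tag{13}$$

**Proof** See Appendix VII-A. $\square$

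Note that $\boldsymbol\Sigma$ does not depend on the support. This is why a single set of rows will be optimal.

### C. The lower bound

*Result 3.3:* Under $\mathcal A_1$–$\mathcal A_3$, for every $r>0$,
$$\liminf_{N\to\infty}\frac{\mathrm{BMSE}(r)}{L\sigma_\theta^2\sigma_e^2}\ge d(r).$$

**Proof** Fix a sequence of codes and take $\mathcal G$ from Lemma 3.2.

*1) Spectrum of $\boldsymbol\Sigma$.* Since $K/N\to\infty$, we have $\|\mathbf X\|^2/K\to1$ in mean. Hence
$$\|\boldsymbol\Sigma\|\le\mathbb E[\|\mathbf X\|^2/K\mid\mathcal G]=1+o_P(1).$$
Let $\nu$ be the law of $\mathbf X$. Given $(\tilde{\mathbf H},m)$, the density of $\mathbf X$ with respect to $\nu$ is at most $1/\Pr(m\mid\tilde{\mathbf H})$. Thus
$$D(P_{\mathbf X\mid\mathcal G}\|\nu)\le D(P_{\mathbf X\mid\mathcal G}\|P_{\mathbf X\mid\tilde{\mathbf H},m})-\log\Pr(m\mid\tilde{\mathbf H}).$$
The first term is nonnegative and has mean (12). The second exceeds $(r+\epsilon)NK$ with probability at most $e^{-\epsilon NK}$.

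On the other hand, subadditivity of entropy over the columns, the Gaussian maximum entropy bound and the concavity of $\log\det$ give
$$D(P_{\mathbf X\mid\mathcal G}\|\nu)\ge\tfrac12\mathbb E[\|\mathbf X\|_F^2-NK\mid\mathcal G]-\tfrac K2\log\det\boldsymbol\Sigma.$$
The first term on the right is $o_P(1)NK$. Together with the bound on $\|\boldsymbol\Sigma\|$, this shows that the eigenvalues $\lambda_i$ of $\boldsymbol\Sigma$ satisfy
$$\frac1N\sum_i\max\{0,-\log\lambda_i\}\le2r+o_P(1). \tag{14}$$

*2) Comparison with a Gaussian model.* Let $\mathbf b=\boldsymbol\theta_{\mathcal S}/\sigma_e$ and fix $\gamma>0$. Give the Rx both $\mathcal G$ and $\mathbf z=\mathbf b+\gamma^{-1/2}\boldsymbol\xi$, where $\boldsymbol\xi$ is an independent standard Gaussian vector. Put
$$\mathbf B=\tilde{\mathbf H}_{\mathcal S}-\sigma_e\mathbf M_{\mathcal S},\qquad \mathbf P=(s\mathbf I+\boldsymbol\Sigma)^{-1}.$$
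Given $(\mathcal G,\mathcal S,\mathbf z)$, consider the reference model
$$\mathbf b\sim\mathcal N(\mathbf z,\mathbf I/\gamma),\qquad \mathbf y/\sigma_e\mid\mathbf b\sim\mathcal N(\mathbf B\mathbf b,\mathbf P^{-1}).$$
The mean relative entropy of the true law with respect to this one is
$$h(\mathbf z)-h(\mathbf b)+\Delta=L\big[h(a+\sigma_e\sqrt{L/\gamma}\,\xi)-h(a)\big]+\Delta=o(N).$$
Indeed, $h(a)$ is finite, and entropy is upper semicontinuous under weak convergence with converging second moments.

The reference posterior of $\mathbf b$ is Gaussian with covariance $\mathbf V=(\gamma\mathbf I+\mathbf B^T\mathbf P\mathbf B)^{-1}$. Let $\mathbf C$ be the true posterior covariance, and let $D_*$ be the relative entropy of the true posterior with respect to the reference one. The chain rule gives $\mathbb ED_*=o(N)$. The maximum entropy bound gives
$$2D_*\ge\mathrm{Tr}(\mathbf V^{-1}\mathbf C)-L-\log\det(\mathbf V^{-1}\mathbf C).$$
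Adding $\gamma\,\mathrm{Tr}\,\mathbf C$ and minimizing the right side over $\mathbf C$, we obtain
$$\gamma\,\mathrm{Tr}\,\mathbf C+2D_*\ge\log\det(\mathbf I+\gamma\mathbf V)\ge\gamma\,\mathrm{Tr}(\mathbf V^{-1}+\gamma\mathbf I)^{-1}.$$
With $F(\mathbf P,\mathbf A)=L^{-1}\mathrm{Tr}(2\gamma\mathbf I+\mathbf A^T\mathbf P\mathbf A)^{-1}$, every estimator therefore satisfies
$$\frac{\mathbb E\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|^2}{L\sigma_e^2}\ge\mathbb EF(\mathbf P,\mathbf B)-o(1). \tag{15}$$

*3) Removing the dependence between $\mathbf P$ and the dictionary.* For $\mathbf 0\preceq\mathbf P,\mathbf P'\preceq\mathbf I/s$, Mirsky's inequality for singular values and the resolvent identity give
$$|F(\mathbf P,\mathbf A)-F(\mathbf P,\mathbf A')|\le C_{\gamma,s}\frac{\|\mathbf A-\mathbf A'\|_F}{\sqrt L},$$
$$|F(\mathbf P,\mathbf A)-F(\mathbf P',\mathbf A)|\le\frac{\|\mathbf P-\mathbf P'\|\,\|\mathbf A\|_F^2}{4\gamma^2L}.$$
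Since $\mathbb E\|\sigma_e\mathbf M_{\mathcal S}\|_F^2/L\le N\sigma_e^2\to0$, we may replace $\mathbf B$ by $\tilde{\mathbf H}_{\mathcal S}$ in (15).

Let $\bar F(\mathbf P,\tilde{\mathbf H})$ be the average of $F(\mathbf P,\tilde{\mathbf H}_{\mathcal S})$ over $\mathcal S$. It is $C_{\gamma,s}K^{-1/2}$-Lipschitz in $\tilde{\mathbf H}$. For fixed $\mathbf P$, Gaussian concentration bounds the probability of a deviation $\epsilon$ from its mean by $2e^{-c\epsilon^2NK}$.

The matrices $\mathbf P$ have an $\epsilon$-net in operator norm of size at most $(1+2/(s\epsilon))^{N^2}$. We have $K/N\to\infty$, and $\|\tilde{\mathbf H}\|_F^2/K\to1$ in probability. A union bound thus shows that the deviation is $o_P(1)$ simultaneously for all $\mathbf P$.

We may therefore apply (6) to our random $\mathbf P$. As $\mathcal S$ is independent of $\mathcal G$, the right side of (15) equals $\mathbb E\tau-o(1)$, where
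$$\frac1\tau=2\gamma+\frac1N\sum_i\frac1{\lambda_i+s+\beta\tau}\le2\gamma+\varphi(s+\beta\tau,r)+o_P(1).$$
The inequality uses (14) and Lemma 2.1(i). Since $\tau\le1/(2\gamma)$, it follows that $\tau\ge d_\gamma-o_P(1)$, where $d_\gamma$ solves $d[2\gamma+\varphi(s+\beta d,r)]=1$. Finally, $d_\gamma\to d(r)$ as $\gamma\to0$. $\square$

## IV. AN OPTIMAL SCHEME

### A. Principle and description

We use Wyner-Ziv coding in the nested lattice form of [19]. Suppose that an encoder sees $\mathbf h=\tilde{\mathbf h}-\mathbf e\in\mathbb R^K$ and a decoder sees $\tilde{\mathbf h}$, where $\mathbf e\sim\mathcal N(\mathbf 0,\sigma_e^2\mathbf I)$ is independent of $\tilde{\mathbf h}$. For $\lambda\in(0,1)$, there are dithered codes of rate $\frac12\log\frac1\lambda+o(1)$ whose mean square error per entry is at most $(\lambda+o(1))\sigma_e^2$, whatever the law of $\tilde{\mathbf h}$.

**Algorithm 1** Row refinement with parameters $(\alpha,\lambda)$

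1. The Tx encodes each of the first $\lfloor\alpha N\rfloor$ rows of $\mathbf H$ with this code, using independent dithers.
2. The Rx computes $\hat{\mathbf E}=\mathbb E[\mathbf E\mid\mathcal R]$, where $\mathcal R$ consists of $\tilde{\mathbf H}$, the messages and the dithers.
3. It sets $\lambda_i=\lambda$ on the refined rows and $\lambda_i=1$ elsewhere. With $p_i=1/(s+\lambda_i)$ and $\mathbf P=\mathrm{diag}(p_i)$, it forms $\mathbf W=(\tilde{\mathbf H}_{\mathcal S}^T\mathbf P\tilde{\mathbf H}_{\mathcal S})^{-1}\tilde{\mathbf H}_{\mathcal S}^T\mathbf P$.
4. It outputs $\hat{\boldsymbol\theta}_{\mathcal S}=\mathbf W(\mathbf y+\hat{\mathbf E}_{\mathcal S}\mathbf W\mathbf y)$.

As in the BiCE, $\tilde{\mathbf H}_{\mathcal S}\mathbf W$ is an oblique projector onto $\langle\tilde{\mathbf H}_{\mathcal S}\rangle$. Here its null space is determined by the choice of rows.

### B. Statistical performance

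*Result 4.1:* Under $\mathcal A_1$–$\mathcal A_3$, for every $r>0$,
$$\lim_{N\to\infty}\frac{\mathrm{BMSE}(r)}{L\sigma_\theta^2\sigma_e^2}=d(r), \tag{16}$$
where $d(r)$ is the inverse of (4). The limit is the same if the Tx does not know $\tilde{\mathbf H}$.

**Proof** By Result 3.3, it remains to analyze Algorithm 1. Take $\alpha\log(1/\lambda)<2r$, so that the rate constraint holds for large $N$. The error is
$$\hat{\boldsymbol\theta}_{\mathcal S}-\boldsymbol\theta_{\mathcal S}=\mathbf W\big(\mathbf n-(\mathbf E-\hat{\mathbf E})\boldsymbol\theta\big)+\mathbf W\hat{\mathbf E}_{\mathcal S}\mathbf W(\mathbf n-\mathbf E\boldsymbol\theta). \tag{17}$$

By (7), every fixed moment of $\|\mathbf W\|$ is bounded. By Jensen's inequality, the moments of $\|\hat{\mathbf E}_{\mathcal S}\|$ are at most those of $\|\mathbf E_{\mathcal S}\|$, which is of order $\sigma_e\sqrt N$. Average first over the amplitudes and the noise, and then apply Hölder's inequality. The second term of (17) has mean square $O(N^2\sigma_e^4)=o(L\sigma_e^2)$.

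Given $\mathcal R$, the rows of $\mathbf E-\hat{\mathbf E}$ are independent and centered. The first term of (17) thus has mean square
$$\sigma_e^2\sum_i\mathbb E\big[\|\mathbf w_i\|^2(s+\mu_i)\big],\qquad \mu_i=\frac1{L\sigma_e^2}\sum_{k\in\mathcal S}\mathrm{Var}(E_{ik}\mid\mathcal R), \tag{18}$$
where $\mathbf w_i$ is the $i$-th column of $\mathbf W$. We have $\mathbb E\mu_i\le\lambda_i+o(1)$ and $\mathbb E\mu_i^2\le3$.

Let $\mathbf a^T$ be the $i$-th row of $\tilde{\mathbf H}_{\mathcal S}$, and let $\mathbf R=(\tilde{\mathbf H}_{\mathcal S}^T\mathbf P\tilde{\mathbf H}_{\mathcal S}-p_i\mathbf a\mathbf a^T)^{-1}$, which is independent of $\mathbf a$. Then
$$\|\mathbf w_i\|^2=\frac{p_i^2\,\mathbf a^T\mathbf R^2\mathbf a}{(1+p_i\mathbf a^T\mathbf R\mathbf a)^2}.$$
The two quadratic forms concentrate around $\mathrm{Tr}\,\mathbf R^2/N$ and $\mathrm{Tr}\,\mathbf R/N$, which converge to constants by Section II-C. Since $\|\mathbf w_i\|\le\|\mathbf W\|$, we get $\mathrm{Var}\|\mathbf w_i\|^2\to0$. This is uniform in $i$, as there are only two kinds of rows.

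By the Cauchy-Schwarz inequality and (6), the quantity (18) is at most
$$\sigma_e^2\big[\mathbb E\,\mathrm{Tr}(\tilde{\mathbf H}_{\mathcal S}^T\mathbf P\tilde{\mathbf H}_{\mathcal S})^{-1}+o(N)\big]=L\sigma_e^2(d+o(1)),$$
where
$$\frac1d=\frac{\alpha}{\lambda+s+\beta d}+\frac{1-\alpha}{1+s+\beta d}.$$
Some fixed value of the dithers does at least as well as their average. Choose $\alpha$ to attain (3) at $u=s+\beta d(r)$, and let $\lambda\downarrow e^{-2r/\alpha}$. Then $d\to d(r)$. $\square$

### C. Unknown support

*Result 4.2:* Assume $\mathcal A_1$–$\mathcal A_3$ and $\sigma_e\le K^{-90/(1-\beta)}$. Then (16) also holds when the Rx is not given $\mathcal S$.

**Proof** See Appendix VII-B. $\square$

The support is found by exhaustive search, and the exponent has not been optimized.

## V. APPLICATION TO THE SATURATION EFFECT

In this section, all limits in $s$ and $d$ are taken after $N\to\infty$. As $r\to0$ and $s\to0$, Result 4.1 gives back the saturated BCRB (1). As $r\to\infty$, it gives the bound without BM, $\sigma^2NL/(N-L)$.

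### A. Cost of a small BMSE

*Result 5.1:* Let $d\to0$ and $s\to0$, with $u=s+\beta d$ and $\limsup u/d<1$. Then
$$r(d)=\frac u{2d}\Big[\log\frac1u+\log\log\frac1u+1\Big]+o(1), \tag{19}$$
and the optimal fraction of rows is $\alpha=u/d+o(1)$.

**Proof** Put $\ell=\log(1/u)$ and $\lambda=ux/\ell$. The constraint in (4) allows $x=1$ and forces $x=O(\ell)$. Up to a factor $1+O(u)$, the quantity to minimize is $u/(2d)$ times
$$\ell+\log\ell+x-\log x+\frac x\ell\log\frac\ell x.$$
The last term is at least $-O(x/\ell)$, and it is $o(1)$ at $x=1$. The minimum is therefore $\ell+\log\ell+1+o(1)$, and it is reached at $x=1+o(1)$. Equation (5) gives $\alpha$. $\square$

Two cases answer the question of the introduction.

*1) Lowering the floor.* Let $s\to0$ first, so that $u/d=\beta$. For small $d$, each halving of the BMSE costs about $KL/2$ bits. Refining the whole dictionary costs $KN/2$ bits per halving, which is too much by the factor $N/L$.

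*2) Restoring efficiency.* Let $\eta\in(0,1)$ be the ratio of the bound without BM to the target BMSE. Then $u/d=\beta+\eta(1-\beta)$. As $s\to0$, the necessary and sufficient number of bits is, to leading order,
$$\frac K2\,\big[L+\eta(N-L)\big]\,\log_2\frac{\sigma_\theta^2\sigma_e^2}{\sigma^2}. \tag{20}$$
Thus, for an efficiency close to one, no code is appreciably cheaper than resending the entire dictionary.

### B. Numerical values

The table evaluates (4) as $s\to0$, in bits per dictionary entry. The ratios $N/L=4$ and $N/L=20$ are those of Figs. 4 and 9 of [1].

| Reduction of the floor | All rows refined | Optimal, $N/L=4$ | Optimal, $N/L=20$ |
|---|---|---|---|
| 10 dB | 1.66 | 0.98 | 0.27 |
| 20 dB | 3.32 | 1.56 | 0.39 |

For a reduction of 10 dB, the optimal scheme refines about 28% of the rows when $N/L=4$, and about 5% when $N/L=20$.

## VI. CONCLUSIONS

For a small unstructured Gaussian BM, a highly redundant Gaussian dictionary and a positive noise level, formula (4) is the exact asymptotic price of a given BMSE. It is attained by refining a fixed set of rows. Coding the entries jointly, or adapting the code to the copy held by the Rx, brings no further gain.

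Our lower bound does not cover a bounded ratio $K/N$. It reaches the noiseless case only as a limit taken after $N\to\infty$. These two cases, and the corresponding trade-off for structured BM, remain open here.

## VII. APPENDIX

### A. Proof of Lemma 3.2

We first record a perturbation bound. Let $\mathbf a,\mathbf b\in\mathbb R^N$ and $\mathcal F$ be jointly distributed and independent of $\mathbf g$. For $\delta>0$,
$$h(\mathbf a+\sqrt s\mathbf g\mid\mathcal F)\ge h(\mathbf b+\sqrt{s+\delta}\,\mathbf g\mid\mathcal F)-\frac{N\delta}{2s}-\frac{\mathbb E\|\mathbf a-\mathbf b\|^2}{2\delta}. \tag{21}$$
To see this, write $\mathbf b+\sqrt{s+\delta}\,\mathbf g$ as the sum of $\mathbf a+\sqrt s\,\mathbf g'$ and $\mathbf b-\mathbf a+\sqrt\delta\,\mathbf g''$, with independent noises. Given $\mathcal F$, its mutual information with $(\mathbf a,\mathbf b)$ is at most the sum of theirs. The second of these is at most $\mathbb E\|\mathbf a-\mathbf b\|^2/(2\delta)$. Expanding the other two in entropies gives (21).

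Since $\mathbb E\boldsymbol\theta\boldsymbol\theta^T=\mathbf I/K$, we have
$$\Delta=\tfrac12\mathbb E\log\det[2\pi e(s\mathbf I+\boldsymbol\Sigma)]-h(\mathbf X\boldsymbol\theta+\sqrt s\mathbf g\mid\mathcal G,\boldsymbol\theta). \tag{22}$$
So we need a lower bound on the last entropy. Fix an integer $q\ge2$. Below, constants in $O(\cdot)$ do not depend on $q$, and $o(\cdot)$ refers to $N\to\infty$ with $q$ fixed.

*1) The extra observations.* Let $L'=\lfloor L/q\rfloor$. Let $\mathbf v_1,\mathbf v_2,\dots$ be independent copies of $L'^{-1/2}\sum_{l\le L'}a_l\boldsymbol\delta_{k_l}$. Here the $k_l$ are i.i.d. uniform indices, the $\boldsymbol\delta_k$ are the coordinate vectors of $\mathbb R^K$, and the $a_l$ follow the law in $\mathcal A_2$. Then $\mathbb E\mathbf v_t\mathbf v_t^T=\mathbf I/K$, and $\|\mathbf v_t\|^2\to1$ in $L^2$. With independent standard Gaussian noises, define
$$\mathbf Y_j=\mathbf X+(sq^{1/4}/2)^{1/2}\mathbf G_j,\qquad \mathbf u_t=\mathbf X\mathbf v_t+q^{-1/2}\mathbf g_t.$$
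Let $\mathcal G_{j,t}$ consist of $\tilde{\mathbf H}$, $m$, the first $j$ matrices $\mathbf Y$ and the first $t$ pairs $(\mathbf v,\mathbf u)$. For $0\le j<q^{1/8}$ and $0\le t<K/q$, the Gaussian capacity bound gives
$$I(\mathbf X;\mathcal G_{j,t}\mid\tilde{\mathbf H},m)\le\frac{jNK}{sq^{1/4}}+\frac{tN}2\log(1+q)=O(q^{-1/8})NK. \tag{23}$$

*2) Choice of $j$ and $t$.* This step follows the idea of [10]–[12]. Let $\boldsymbol\Sigma_{j,t}$ be the matrix $\boldsymbol\Sigma$ associated with $\mathcal G_{j,t}$. The quantity $\mathbb E\,\mathrm{Tr}\,\boldsymbol\Sigma_{j,t}$ lies in $[0,N]$ and is nonincreasing in $j$.

By exchangeability, $h_{j,t}=h(\mathbf u_{t+1}\mid\mathbf v_{t+1},\mathcal G_{j,t})$ is nonincreasing in $t$. It lies in an interval of length $\frac N2\log(1+q)$.

Telescoping, followed by Markov's inequality on the grid of pairs $(j,t)$, provides one pair for which both
$$\mathbb E\,\mathrm{Tr}(\boldsymbol\Sigma_{j,t}-\boldsymbol\Sigma_{j+1,t})\le3Nq^{-1/8} \tag{24}$$
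and
$$\sum_{i=0}^{q-1}(h_{j,t}-h_{j,t+i})\le3q^3\log(1+q)\frac NK=o(1). \tag{25}$$
Set $\mathcal G=\mathcal G_{j,t}$. Relabel the next $q$ pairs, which are not revealed, as $(\mathbf v_i,\mathbf u_i)_{i\le q}$.

*3) Reduction to independent terms.* Condition on $\mathcal G$ and the $\mathbf v_i$. By the chain rule, the left side of (25) is the mean relative entropy between the joint law of the $\mathbf u_i$ and the product of their marginals.

By Pinsker's inequality, there are conditionally independent vectors $\mathbf u_i'$ with the same marginals, all equal to the $\mathbf u_i$ with probability $1-o(1)$. Since $\mathbb E\|\mathbf u_i\|^4=O(N^2)$, we obtain $\mathbb E\|\mathbf u_i-\mathbf u_i'\|^2=o(N)$.

Next, construct $\boldsymbol\theta$ from the indices and amplitudes of $\mathbf v_1,\dots,\mathbf v_q$. Replace repeated indices by uniformly chosen unused ones, add $L-qL'$ fresh terms on unused indices, and normalize by $L^{-1/2}$. The result has the law in $\mathcal A_2$ and is independent of $(\mathbf X,\mathcal G)$. Moreover,
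$$\mathbb E\Big\|\boldsymbol\theta-q^{-1/2}\sum_i\mathbf v_i\Big\|^2=O(L/K+q/L)=o(1).$$
Consequently,
$$\mathbb E\Big\|\mathbf X\boldsymbol\theta-q^{-1/2}\sum_i\mathbf u_i'\Big\|^2\le N/q+o(N).$$

Let $\mathcal F=(\mathcal G,\boldsymbol\theta,\mathbf v_1,\dots,\mathbf v_q)$. Given $\mathcal F$, the $\mathbf u'_i$ are still independent, and $\mathbf X\boldsymbol\theta$ has the same law as given $(\mathcal G,\boldsymbol\theta)$. Apply (21) with $\delta=q^{-1/2}$. Then apply (9) conditionally on $\mathcal F$, with $\mathbf x_i=\mathbf u_i'/\sqrt q$ and noise variance $s'=s+\delta$. This gives
$$h(\mathbf X\boldsymbol\theta+\sqrt s\mathbf g\mid\mathcal G,\boldsymbol\theta)\ge\tfrac12\mathbb E\log\det\Big[2\pi e\Big(s'\mathbf I+\frac1q\sum_i\boldsymbol\Gamma_i\Big)\Big]-O(q^{-1/4})N-o(N). \tag{26}$$
Here $\boldsymbol\Gamma_i$ is the mean error covariance, given $(\mathcal G,\mathbf v_i)$, of the best estimate of $\mathbf u_i$ from $\mathbf u_i+(s'q^{1/4})^{1/2}\mathbf g$.

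*4) Identification of the covariance.* Given $\mathcal G$, the $\boldsymbol\Gamma_i$ are i.i.d. They satisfy $\mathbf 0\preceq\boldsymbol\Gamma_i\preceq s'q^{1/4}\mathbf I$, and their conditional mean satisfies $\bar{\boldsymbol\Gamma}\preceq\boldsymbol\Sigma+\mathbf I/q$. Hence
$$\mathbb E\Big\|\frac1q\sum_i\boldsymbol\Gamma_i-\bar{\boldsymbol\Gamma}\Big\|_F^2\le\frac1q\mathbb E\,\mathrm{Tr}\,\boldsymbol\Gamma_1^2=O(q^{-3/4})N.$$
On positive semidefinite matrices, $\log\det(s'\mathbf I+\cdot)$ is $\sqrt N/s$-Lipschitz for the Frobenius norm. Replacing the average in (26) by $\bar{\boldsymbol\Gamma}$ therefore costs $O(q^{-3/8})N$.

Revealing $\mathbf g_i$ can only reduce $\mathrm{Tr}\,\boldsymbol\Gamma_i$. It leaves the problem of estimating $\mathbf X\mathbf v_i$ in Gaussian noise of variance $s'q^{1/4}$. When $\|\mathbf v_i\|^2\le2$, that observation can be simulated by adding noise to $\mathbf Y_{j+1}\mathbf v_i$. Ignoring the event $\|\mathbf v_i\|^2>2$ loses at most $N\,\mathbb E[\|\mathbf v_i\|^2;\|\mathbf v_i\|^2>2]=o(N)$. Thus
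$$\mathbb E\,\mathrm{Tr}\,\bar{\boldsymbol\Gamma}\ge\mathbb E\,\mathrm{Tr}\,\boldsymbol\Sigma_{j+1,t}-o(N).$$
By (24), the positive semidefinite matrix $\boldsymbol\Sigma+\mathbf I/q-\bar{\boldsymbol\Gamma}$ has mean trace $O(q^{-1/8})N+o(N)$. Furthermore,
$$\log\det(s'\mathbf I+\bar{\boldsymbol\Gamma})\ge\log\det(s\mathbf I+\boldsymbol\Sigma)-s^{-1}\mathrm{Tr}(\boldsymbol\Sigma+\mathbf I/q-\bar{\boldsymbol\Gamma}).$$
Combining this with (22) and (26) gives $\Delta\le O(q^{-1/8})N+o(N)$. Letting $q$ grow slowly enough with $N$, and using (23), proves (12) and (13). $\square$

### B. Proof of Result 4.2

Only the upper bound needs a proof. Let $\hat{\mathcal S}$ minimize $\mathrm{dist}(\mathbf y,\langle\tilde{\mathbf H}_{\mathcal T}\rangle)$ over $|\mathcal T|=L$. Run Algorithm 1 on $\hat{\mathcal S}$, and project the output onto the ball of radius $1/\sigma_e$.

The event $\|\boldsymbol\theta\|>1/\sigma_e$ contributes at most $4\sigma_e^2\mathbb E\|\boldsymbol\theta\|^4=o(L\sigma_e^2)$ to the BMSE. Outside this event, the projection cannot increase the error.

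Put $\zeta=\sigma_e^{1/30}$, so that $K\le\zeta^{-(1-\beta)/3}$. Let $\mathcal E$ be the event on which the following hold.

- For every $\mathcal T$ of size $L$, $\sigma_{\min}(\tilde{\mathbf H}_{\mathcal T})\ge\zeta$ and $\mathrm{dist}(\tilde{\mathbf H}\boldsymbol\theta,\langle\tilde{\mathbf H}_{\mathcal T}\rangle)\ge\zeta\|\boldsymbol\theta_{\mathcal S\setminus\mathcal T}\|$.
- The norms of $\tilde{\mathbf H}$, $\mathbf E/\sigma_e$, $\hat{\mathbf E}/\sigma_e$ and $\mathbf n/\sigma_e$ are at most $1/\zeta$.

Given $\boldsymbol\theta$, the squared distance above is distributed as $\|\boldsymbol\theta_{\mathcal S\setminus\mathcal T}\|^2\chi^2_{N-L}/N$. By (7) and a union bound, the first condition fails with probability at most $2K^L(C\zeta)^{N-L}$. By Markov's inequality, the second fails with probability $O((K\zeta)^p)$ for every fixed $p$. Hence $\Pr(\mathcal E^c)=O(\sigma_e^5)$. Since the squared error is at most $4/\sigma_e^2$, the contribution of $\mathcal E^c$ is negligible.

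Now work on $\mathcal E$, and let $\omega=1+\|\boldsymbol\theta\|$. We have $\|\mathbf y-\tilde{\mathbf H}\boldsymbol\theta\|\le\sigma_e\omega/\zeta$. The choice of $\hat{\mathcal S}$ then implies
$$\|\boldsymbol\theta_{\mathcal S\setminus\hat{\mathcal S}}\|\le2\sigma_e\omega\zeta^{-2}. \tag{27}$$
The matrix $\mathbf W$ built on $\hat{\mathcal S}$ has norm $O(1/\zeta)$. The error is therefore at most
$$\|\boldsymbol\theta_{\mathcal S\setminus\hat{\mathcal S}}\|+\|\mathbf W\|\,\|\mathbf y-\tilde{\mathbf H}_{\hat{\mathcal S}}\boldsymbol\theta_{\hat{\mathcal S}}\|+\|\mathbf W\|^2\|\hat{\mathbf E}\|\,\|\mathbf y\|=O(\sigma_e\omega\zeta^{-4}).$$

If $\hat{\mathcal S}\ne\mathcal S$, some amplitude is bounded in modulus by the right side of (27). Separate the case $\omega>\sigma_e^{-1/5}$, and otherwise use the bounded density. This shows that the event has probability
$$O(\sigma_e^{4/5}L^{3/2}\zeta^{-2})=O(\zeta^{21}).$$
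By the Cauchy-Schwarz inequality, it contributes $O(\sigma_e^2\zeta^{-8}\zeta^{21/2})=o(\sigma_e^2)$.

If $\hat{\mathcal S}=\mathcal S$, the error is at most the one analyzed in Result 4.1. The dithers are then fixed as before. $\square$
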